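# Bandit Change-Point Detection for a Spreading Change: The Minimax Delay Under Sampling Control

Claude

*Autonomous unpublished manuscript*

## Abstract

An outbreak or an intrusion typically begins in a few data streams and then spreads. We determine how far it spreads before it can be detected, when only $q$ of $K$ streams can be observed per time step and the average run length to false alarm is at least $\gamma$. If the affected fraction grows exponentially at rate $\lambda$, detection first becomes possible at the fraction $(\log\gamma/(cq))^{1/\theta}$, with a logarithmic correction at one critical rate. Here $\theta$ is the tail index of a discounted Shiryaev-Roberts statistic, capped at 2. For a Gaussian mean shift $\mu$ it equals $\min(2,1+2\lambda/\mu^2)$.

Up to and including the critical rate we identify the constant $c$. This gives the minimax delay over all adaptive sampling policies and stopping times to within $o(1)$, apart from rounding ties. Above the critical rate we obtain it to within $O(1)$. A recursive modification of Zhang and Mei's TSSRP algorithm attains these bounds. We also solve the fully observed problem, and quantify the benefit of letting the number of active sensors vary.

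## 1 Introduction

Disease surveillance and network intrusion detection are leading examples of monitoring under sampling control. Only a small part of the population can be tested at a time, and each test is noisy. In both examples the change grows while it is being looked for. The practical questions are how large it will be at the alarm, and how many sensors are needed to catch it at a given size.

Zhang and Mei (2023) proposed the Thompson-Sampling-Shiryaev-Roberts-Pollak (TSSRP) algorithm for such applications. They derived its local statistics from a model in which each stream has its own independent change time, but evaluated it for a simultaneous change. They left delay bounds open. They also asked how many sensors to use, and whether to add sensors when a change is suspected. We take independent local change times as the model for the change itself, and answer these questions for exponential spread.

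With fully observed data, Mei (2010) and Xie and Siegmund (2013) showed how to pool many streams. Chan (2017) found the first-order optimal delay for a sparse simultaneous change in its logarithmic domain, and examined staggered changes by simulation; see also Gong, Kipnis and Xie (2024). Propagating changes were analyzed by Raghavan and Veeravalli (2010) and Zou et al. (2020), with the number of streams fixed as the false alarm rate vanishes.

Under sampling control, Liu, Mei and Shi (2015) introduced greedy sampling on local CUSUM statistics, and Gopalan et al. (2021) gave information lower bounds. Xu, Mei and Moustakides (2021) proved optimality to within $O(1)$ for one sensor, one affected stream and fixed $K$. Doss and Zhu (2026) bounded the delay of Thompson and greedy sampling for one sensor and one stream that changes at time zero. Halme and Koivunen (2026) survey the area. We know of no earlier determination of the minimax delay for a spreading change in high dimensions, even with full observation.

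Our contributions are threefold.

1. We find the minimax delay for an exponentially spreading change, and show that it has a phase transition in the growth rate.
2. We show that, up to the critical rate, greedy sampling on a discounted Shiryaev-Roberts statistic is optimal down to the constant term of the delay. The comparison includes policies that set promising streams aside and revisit them.
3. Below the critical rate, we show that a variable number of sensors replaces $\log\gamma$ by $\min(\log\gamma,\log q)$, up to $O(1)$ in the delay.

Several ingredients are borrowed. Giving a missing observation the likelihood ratio one follows Zhang and Mei. Staying with a stream while its evidence is positive appears in Lai et al. (2011) and Xu et al. (2021). The stopping statistic is a mixture of the Xie-Siegmund type. The lower bound charges a price for each observation, as in Whittle (1988). Its main new steps are to build time-dependent prices from the greedy policy's own value function, and to prove that postponing an observation gains a negligible amount.

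Section 2 gives the model and background. Section 3 presents the algorithm and the theorems, Section 4 specializes them to Gaussian data, and Section 5 concludes. All proofs are in the Appendix.

## 2 Problem Formulation and Backgrounds

### 2.1 Problem Formulation

Stream $k\le K$ has a local change time $\nu_k$. Given these times the observations $X_{k,t}$ are independent, with density $f_0$ for $t<\nu_k$ and $f_1$ for $t\ge\nu_k$. The change starts at an unknown onset $\nu\ge1$, and we call time $\nu+n-1$ *step* $n$. Under $P_\nu$ the $\nu_k\ge\nu$ are independent, with

$$P_\nu(\nu_k\le \nu+n-1)=\varepsilon_n:=\min(1,\;e^{\lambda n}/K),\qquad n\ge1. \tag{1}$$

We call $\varepsilon_n$ the *prevalence*. All streams are affected after step $n_K=\lfloor\lambda^{-1}\log K\rfloor$. Under $P_\infty$ no stream changes.

A scheme chooses a set $S_t$ of $q$ streams to observe at time $t$, using past data and possibly randomization. It raises an alarm at a stopping time $T$. Like Zhang and Mei, we use Pollak's (1985) criterion:

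$$D(T)=\sup_\nu E_\nu(T-\nu\mid T\ge\nu),\qquad D^*=\inf\{D(T):E_\infty T\ge\gamma\}.$$

The infimum is over sampling policies as well as stopping times.

Let $\Lambda=f_1(X)/f_0(X)$ with $X\sim f_0$. Plain $E$ and $P$ refer to independent copies $\Lambda_1,\Lambda_2,\dots$ of $\Lambda$. Write $h=\log\gamma$. We assume the following throughout.

**(A1)** The densities $f_0,f_1$ and the rate $\lambda>0$ are fixed. The two laws are mutually absolutely continuous, $\log\Lambda$ has a density, and $E\Lambda^s<\infty$ for some $s>2$.

**(A2)** $K\to\infty$, $\;h/\log\log K\to\infty$, and $h=o(q)$.

The last condition places detection before the change has reached a positive fraction of the streams.

### 2.2 The Discounted Shiryaev-Roberts Recursion

TSSRP updates $R\mapsto(R+1)\Lambda$ on observed streams and $R\mapsto R+1$ on the others. We need a discounted version. Put

$$a=e^{-\lambda},\qquad \hat x=ax+1-a,\qquad \Pi_n=\prod_{j\le n}a\Lambda_j .$$

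For a floor $\iota\in\{0,1\}$ and $x\ge\iota$, define

$$Y_0^x=x,\qquad Y_n^x=\max(\iota,\;\hat Y^x_{n-1}\Lambda_n). \tag{2}$$

By induction, $Y_n^x$ is convex in $x$ and nondecreasing in $\iota$, $x$ and each $\Lambda_j$. It also satisfies

$$Y_n^x\ge x\Pi_n,\qquad 0\le Y_n^x-Y_n^{x'}\le(x-x')\Pi_n\quad(x\ge x'). \tag{3}$$

Let $\lambda_c=\frac12\log E\Lambda^2$. We call the spread *slow*, *critical* or *fast* according as $\lambda<\lambda_c$, $\lambda=\lambda_c$ or $\lambda>\lambda_c$. In the first two cases, let $\theta\in(1,2]$ be the unique positive root of

$$E(a\Lambda)^\theta=1. \tag{4}$$

In the fast case set $\theta=2$.

We have $E(a\Lambda)^u<1$ for $1\le u<\theta$, and also for $u=2$ in the fast case. For such $u$, Minkowski's inequality bounds $Y_n^\iota$ in $L^u$. The laws of $Y_n^\iota$ therefore increase to a stationary law. Let $Y$ have this law, independently of the $\Lambda$'s, and put $\bar y=EY$. For $\iota=0$ we have $\bar y=1$.

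### 2.3 Heavy Tails

We use Goldie's (1991, Theorem 2.3 and Corollary 2.4) extension of a theorem of Kesten (1973). Let $M>0$ satisfy $EM^\theta=1$ and $EM^\theta\log^+M<\infty$, with $\log M$ nonarithmetic. Let $Y\ge0$ be independent of $M$ and of a random map $\Psi$, jointly, with $\Psi(Y)\overset d=Y$ and $E|\Psi(Y)^\theta-(MY)^\theta|<\infty$. Then, as $x\to\infty$,

$$x^\theta P(Y>x)\to \frac{E[\Psi(Y)^\theta-(MY)^\theta]}{\theta\, EM^\theta\log M}.$$

For slow or critical spread, apply this to (2) with $M=a\Lambda$. The integrability condition follows from $0\le\Psi(Y)-MY\le1+\Lambda$, $EY<\infty$ and $E\Lambda^2<\infty$. Thus $P(Y>x)\sim C_\iota x^{-\theta}$, where

$$C_\iota=\frac{E\big[\max(\iota,\hat Y\Lambda)^\theta-(aY\Lambda)^\theta\big]}{\theta\,E[(a\Lambda)^\theta\log(a\Lambda)]}\in(0,\infty). \tag{5}$$

Define

$$J_\iota(\varepsilon)=\begin{cases}\dfrac{\pi\,C_\iota}{(\theta-1)\sin(\pi(\theta-1))}\;\varepsilon^\theta&\text{(slow)},\\[2ex] C_\iota\,\varepsilon^2\log(1/\varepsilon)&\text{(critical)},\\[1ex] \varepsilon^2&\text{(fast)}.\end{cases} \tag{6}$$

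In the first two cases this will be the information collected per sensor by the time the prevalence is $\varepsilon$. In the third it is the order of that information.

## 3 Bandit Detection of a Spreading Change

### 3.1 Methodology Development

We call the following scheme the discounted greedy Shiryaev-Roberts (DGSR) algorithm. It uses the floor $\iota=1$.

**Local Statistics.** Let $\Lambda_{k,t}=f_1(X_{k,t})/f_0(X_{k,t})$ for $k\in S_t$, and $\Lambda_{k,t}=1$ otherwise. Start at $R_{k,0}=\iota$ and update

$$R_{k,t}=\max\{\iota,\;(aR_{k,t-1}+1-a)\Lambda_{k,t}\}. \tag{7}$$

**Adaptive Sampling Policy.** Let $S_{t+1}$ consist of the $q$ streams with the largest $R_{k,t}$, with ties going to the streams unobserved for longest. Equivalently, a sensor stays on its stream while $R_{k,t}>1$, and otherwise moves to the next stream in a queue.

**Global Decision.** Stop at $T=\inf\{t:Z_t\ge A\}$, where

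$$Z_t=\max_{1\le j\le n_K}\;\sum_{k\in S_t}\log\frac{1+\varepsilon_jR_{k,t}}{1+\varepsilon_j\bar y}. \tag{8}$$

Only the $q$ observed statistics can differ from one, so each time step costs $O(q\log K)$ operations.

The *panel algorithm* uses (7) and (8) with $\iota=0$ and observes the same $q$ streams forever. For $q=K$ it is a procedure for fully observed data.

### 3.2 Choice of Parameters

**Choice of $A$.** We take $A=\log(2\gamma n_K)$. By (A2), $A=h(1+o(1))$.

**Choice of $a$ and $\bar y$.** Both are determined by the model and can be computed offline. Theorem 4(d) treats an unknown growth rate.

### 3.3 Theoretical Properties

The first theorem explains the form of (7) and (8).

**Theorem 1 (Likelihood ratio).** *Fix $\nu$ and any sampling policy. Let $U_{k,0}=1$ and $U_{k,n}=\hat U_{k,n-1}\Lambda_{k,\nu+n-1}$. For $n\le n_K$, the likelihood ratio of $P_\nu$ to $P_\infty$ up to step $n$ is*

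$$L_n=\prod_{k=1}^K\big(1+\varepsilon_n(U_{k,n}-1)\big).$$

**Theorem 2 (Average run length to false alarm).** *Both algorithms satisfy $P_\infty(Z_t\ge A)\le1/(2\gamma)$ for all $t$, and $E_\infty T\ge\gamma$.*

For the main result, define $\varepsilon^*\to0$ and $n^*$ by

$$qJ_1(\varepsilon^*)=\log\gamma,\qquad n^*=\lambda^{-1}\log(K\varepsilon^*). \tag{9}$$

**Theorem 3 (Minimax delay).** *Suppose $q\log K=o(K)$, and let $T$ be the DGSR algorithm.*

*(a) For slow or critical spread and every fixed $\eta>0$,*

$$\lfloor n^*-\eta\rfloor-o(1)\;\le\; D^*\;\le\; D(T)\;\le\;\lfloor n^*+\eta\rfloor+o(1).$$

*In particular, if $n^*$ stays bounded away from the integers, then $D^*=\lfloor n^*\rfloor+o(1)$. In that case the minimax value of the expected prevalence at the alarm, $\sup_\nu E_\nu(\varepsilon_{T-\nu+1}\mid T\ge\nu)$, is $(1+o(1))\varepsilon_{\lfloor n^*\rfloor+1}$, and $T$ attains it.*

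*(b) For fast spread, $D^*$ and $D(T)$ both equal $n^*+O(1)$.*

The exponent has a simple interpretation. A stream makes a contribution of order one to $\log L_n$ once $U_{k,n}$ is of order $1/\varepsilon_n$. By (5), about $q\varepsilon_n^\theta$ sensors reach that level. For slow spread these few sensors carry the information. For fast spread it lies in the bulk, whose contribution is of order $q\varepsilon_n^2$.

Equation (9) also gives the number of sensors required. Up to the critical rate, detection by a step with prevalence $\varepsilon$ takes $q\sim\log\gamma/J_1(\varepsilon)$.

The next theorem separates the value of retesting a stream from the value of choosing streams adaptively.

**Theorem 4 (Other designs).**

*(a) Consider only schemes that observe a fixed set of $q\le K$ streams. Theorem 3 holds for this class with $J_0$ in place of $J_1$ and the panel algorithm in place of DGSR. The condition $q\log K=o(K)$ is not needed, so full observation is included.*

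*(b) For slow or critical spread, $C_1/C_0\ge1+\kappa e^{-2\lambda}/(2\lambda)$, where $\kappa=E(1-\sup_{n\ge1}\Lambda_1\cdots\Lambda_n)^+>0$.*

*(c) Suppose a scheme has $E_\infty T\ge\gamma$ and never observes a stream twice within $n_K$ time steps. Then $D(T)\ge\lambda^{-1}\log(K\sqrt{h/q})-O(1)$.*

*(d) Suppose $\gamma\ge K^c$ for some $c>0$, and $\lambda$ is known only to lie in a compact subinterval of $(0,\infty)$. Then one scheme with $E_\infty T\ge\gamma$ attains $D^*+O(1)$ for each $\lambda$ in that interval.*

For slow spread, therefore, retesting improves the exponent from $1/2$ to $1/\theta$. Adaptive sampling is then worth a further factor $C_1/C_0$ in the number of sensors, and this factor is unbounded as $\lambda\to0$.

Independence of the local change times is not essential. Call a deterministic vector $(\nu_k)$ a *pattern* with onset $\nu$ if all $\nu_k\ge\nu$ and exactly $\min(K,\lceil e^{\lambda n}\rceil)$ streams are affected at each step $n\ge1$.

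**Corollary 1 (Worst-case patterns).** *Suppose the spread is slow or critical, $q\log^2K=o(K)$, and $\eta>0$. For every scheme with $E_\infty T\ge\gamma$ there are an onset and a pattern under which $P(T-\nu\ge\lfloor n^*-\eta\rfloor\mid T\ge\nu)\to1$. DGSR, applied after a uniformly random relabeling of the streams, has $P(T-\nu\le\lfloor n^*+\eta\rfloor\mid T\ge\nu)\to1$ uniformly over onsets and patterns.*

Finally, call a scheme *flexible* if it may observe any number $q_t\le K$ of streams at time $t$, subject to the in-control budget $E_\infty(q_t\mid T\ge t)\le q$ for all $t$.

**Theorem 5 (Variable number of sensors).** *Suppose the spread is slow and $K^c\le q\le K^{1/3}$ for some $c>0$. The minimax delay over flexible schemes is*

$$\frac{\log K}{\lambda}-\frac1{\lambda\theta}\log\frac{q}{\min(\log\gamma,\log q)}+O(1).$$

Adding sensors on suspicion thus saves a bounded number of steps when $\gamma$ is at most a power of $q$. For larger $\gamma$ in the range (A2), it removes the dependence of the delay on $\gamma$, up to $O(1)$.

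## 4 Gaussian Example

Let $f_0=N(0,1)$ and $f_1=N(\mu,1)$. Then $E\Lambda^s=e^{s(s-1)\mu^2/2}$, so $\lambda_c=\mu^2/2$ is the Kullback-Leibler information of one observation.

| Growth rate | Order of the prevalence at the alarm |
|---|---|
| $\lambda<\mu^2/2$ | $(h/q)^{\mu^2/(\mu^2+2\lambda)}$ |
| $\lambda=\mu^2/2$ | $\big(h/(q\log(q/h))\big)^{1/2}$ |
| $\lambda>\mu^2/2$ | $(h/q)^{1/2}$ |

Take $\mu=1.5$, as in Zhang and Mei's simulations, and a change that doubles every three steps. The optimal exponent is then about $0.83$, whereas schemes that always test new streams cannot exceed $0.5$.

## 5 Conclusions and Discussion

For an exponentially spreading change, the in-control tail of a discounted Shiryaev-Roberts statistic determines the limit of detection. Up to the critical rate, its index gives the exponent of the prevalence at the alarm and its constant gives the constant term of the delay. No sampling policy improves on the greedy one in that range.

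Some questions remain open. We have not identified the constant term for fast spread, for an unknown growth rate, or for flexible schemes. The results are asymptotic and take $f_0,f_1$ as known. They concern a spreading change and a modified algorithm, so they do not decide Zhang and Mei's optimality conjecture for the original TSSRP under a simultaneous change.

## Appendix A: Proofs

Constants $c,C>0$ may change between lines. They may depend on the model and on fixed auxiliary parameters, but not on $K,q,\gamma,\nu$ or the prevalence. For a given onset, write

$$\tau=T-\nu+1,\qquad P^0=P_\infty(\cdot\mid T\ge\nu),\qquad P^1=P_\nu(\cdot\mid T\ge\nu).$$

### A.1 Proofs for Theorems 1 and 2, and a Tail Lemma

*Proof of Theorem 1.* Given the $\nu_k$, the likelihood ratio is the product of the $\Lambda_{k,t}$ over $t\ge\nu_k$, whatever the policy. Averaging over the independent $\nu_k$ gives $\prod_k(1-\varepsilon_n+B_{k,n})$. Here $B_{k,1}=\varepsilon_1\Lambda_{k,\nu}$ and

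$$B_{k,n}=(B_{k,n-1}+\varepsilon_n-\varepsilon_{n-1})\Lambda_{k,\nu+n-1}.$$

Since $\varepsilon_{n-1}=a\varepsilon_n$, induction gives $B_{k,n}=\varepsilon_nU_{k,n}$. ∎

*Proof of Theorem 2.* Under $P_\infty$ the sensors receive independent $f_0$ observations wherever they are placed. Their statistics are therefore $q$ independent copies of $Y^\iota_t$, whose mean is at most $\bar y$. The exponential of each sum in (8) has mean at most one, so $P_\infty(Z_t\ge A)\le n_Ke^{-A}=1/(2\gamma)$. Hence $E_\infty T\ge\sum_{t\ge0}(1-t/(2\gamma))^+\ge\gamma$. ∎

**Lemma 1.** *Let $F(0)=0$ and $0\le F'(z)\le C\min(z,z^{u-1})$ on $[0,\infty)$, for some $u\in(1,\theta)$. As $\varepsilon\to0$, $EF(\varepsilon Y)=O(J_\iota(\varepsilon))$. More precisely:*

- *For slow spread, $\varepsilon^{-\theta}EF(\varepsilon Y)\to C_\iota\int_0^\infty F'(z)z^{-\theta}dz$.*
- *For critical spread, if $F'(z)/z\to\beta$ as $z\to0$, then $EF(\varepsilon Y)/J_\iota(\varepsilon)\to\beta$.*

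*Proof.* Write $EF(\varepsilon Y)=\int F'(z)P(Y>z/\varepsilon)\,dz$. The slow case follows from (5) by dominated convergence.

In the critical case, fix a large $L$. The ranges $z<L\varepsilon$ and $z>1/L$ contribute $O(\varepsilon^2)$. Between them the integrand is $O(\varepsilon^2/z)$. When the limit $\beta$ exists, it equals $(\beta C_\iota+o(1))\varepsilon^2/z$ as $L\to\infty$, uniformly on this range.

In the fast case use $EY^2<\infty$. ∎

Let $\varphi(z)=(1+z)\log(1+z)-z$. For $1<\theta<2$ we have $\int_0^\infty z^{-\theta}\log(1+z)\,dz=\pi/((\theta-1)\sin(\pi(\theta-1)))$. Hence

$$E\varphi(\varepsilon Y)\sim J_\iota(\varepsilon)\qquad\text{for slow or critical spread.} \tag{10}$$

### A.2 Proof for the Lower Bound in Theorem 3

In this subsection $\iota=1$ and $J=J_1$. Fix $p\in(1,\theta)$ and set

$$\Phi(z)=(1+z)^p-1-pz.$$

This function is convex, and $0\le\Phi(z)\le z^2$ for $z\ge-1$. On $[0,\infty)$ it satisfies the hypothesis of Lemma 1 and $\Phi''\le2$.

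Fix $\varepsilon\le1/4$. For a function $F$ on $[1,\infty)$, put

$$\mathcal T_jF(x)=EF(Y_j^x)-EF(Y^1_j).$$

Then $\mathcal T_i\mathcal T_j=\mathcal T_{i+j}$, and $\mathcal T_jF\ge0$ when $F$ is nondecreasing. Define

$$W_0(x)=\Phi(\varepsilon(x-1)),\qquad W_j=\mathcal T_jW_0\qquad(x\ge1),$$

and extend each $W_j$ by zero on $[0,1]$. Each $W_j$ is convex and nondecreasing. Let

$$g_j=EW_{j-1}(\Lambda)=EW_0(Y^1_j)-EW_0(Y^1_{j-1})\ge0 .$$

Telescoping gives the first inequality below. The second is an equality for $x\ge1$ by the Markov property, and holds for $x<1$ by monotonicity:

$$\sum_{j\ge1}g_j\le E\Phi(\varepsilon Y),\qquad EW_{j-1}(\hat x\Lambda)\le W_j(x)+g_j . \tag{11}$$

The possible gain from leaving a stream unobserved is measured by

$$e_j=\sup_{x>1}\frac{(W_{j-1}(\hat x)-W_j(x))^+}{x-1}.$$

**Lemma 2 (Postponing gains little).** *As $\varepsilon\to0$, $\sum_je_j=o(J(\varepsilon))$ for slow or critical spread, and $\sum_je_j=O(\varepsilon^2)$ for fast spread.*

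*Proof.* Fix $B>0$. Jensen's inequality and (11) give $W_{j-1}(\hat x)\le W_j(x)+g_j$. Use this for $x\ge B+1$, and use $\hat x\le x$ for $1<x\le B+1$. We get

$$e_j\le \frac{g_j}{B}+\sup_{1<x\le B+1}\frac{(W_{j-1}(x)-W_j(x))^+}{x-1}. \tag{12}$$

Suppose $P(Y_i^1\ge B+1)>0$ for some $i$. Then every convex nondecreasing $F\ge0$ satisfies

$$\sum_{j\ge0}\;\sup_{1<x\le B+1}\frac{\mathcal T_jF(x)}{x-1}\le C_B\,EF(Y). \tag{13}$$

Indeed, by convexity the supremum equals $\mathcal T_jF(B+1)/B$. Also

$$P(Y^1_i\ge B+1)\,\mathcal T_jF(B+1)\le E\,\mathcal T_jF(Y_i^1)=EF(Y^1_{i+j})-EF(Y_j^1),$$

and the right side sums over $j$ to at most $i\,EF(Y)$.

For fast spread, choose $B$ with $P(\Lambda\ge B+1)>0$. Then (11), (12) and (13) with $F=W_0$ prove the claim. In the other cases $Y$ is unbounded, so (13) holds for every $B$. It remains to exploit the cancellation in $W_{j-1}-W_j$.

Fix $N\ge0$ and let $\Phi_N(z)=E\Phi(z\Pi_N)$. We claim that the right derivative of $W_N$ satisfies

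$$|W_N'(x)-\varepsilon\Phi_N'(\varepsilon x)|\le C_N\varepsilon^2\qquad(x\ge1). \tag{14}$$

Let $G$ be the event that $Y^x_1,\dots,Y^x_N$ all exceed one. Then

$$W_N'(x)=\varepsilon E[\Pi_N\Phi'(\varepsilon(Y_N^x-1));G],\qquad \Phi_N'(\varepsilon x)=E[\Pi_N\Phi'(\varepsilon x\Pi_N)].$$

By (3), $|Y_N^x-1-x\Pi_N|\le Y_N^1$. Off $G$ the chains from $x$ and from $1$ have merged, so $x\Pi_N\le Y_N^1$. Since $\Phi'(0)=0$ and $\Phi''\le2$, (14) holds with $C_N=2E[\Pi_NY^1_N]<\infty$.

Define $\Omega_N$ by $\Omega_N''=|\Phi_N''-\Phi_{N+1}''|$ and $\Omega_N(0)=\Omega_N'(0)=0$. Since $\Omega_N'\le\Phi'_N+\Phi'_{N+1}$, Lemma 1 applies to $\Omega_N$. Put

$$F(x)=\Omega_N(\varepsilon x)+(C_N+C_{N+1})\varepsilon^2x .$$

By (14), $F-(W_N-W_{N+1})$ is nondecreasing. Hence $W_{j-1}-W_j\le\mathcal T_{j-1-N}F$ for $j>N$. For $j\le N$, the supremum in (12) is at most $W_{j-1}(B+1)/B=O(\varepsilon^2)$. Therefore

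$$\sum_je_j\le \frac{E\Phi(\varepsilon Y)}B+C_B\,E\Omega_N(\varepsilon Y)+C_{B,N}\,\varepsilon^2. \tag{15}$$

In the critical case take $N=0$. Since $E(a\Lambda)^2=1$, we have $\Omega_0''(z)\to0$ as $z\to0$. Lemma 1 gives $E\Omega_0(\varepsilon Y)=o(J(\varepsilon))$.

In the slow case, Lemma 1 and Fubini's theorem give

$$\lim_{\varepsilon\to0}\varepsilon^{-\theta}E\Omega_N(\varepsilon Y)=C\int_0^\infty|\Phi''_N(z)-\Phi''_{N+1}(z)|\,z^{1-\theta}dz, \tag{16}$$

with $C$ independent of $N$. Let $m$ be the law of $\log(a\Lambda)$ tilted by $(a\Lambda)^\theta$. By (4) and (A1), it is a probability measure with a density and finite variance. Let $\zeta(y)=e^{(2-\theta)y}\Phi''(e^y)$, which is integrable because $p<\theta<2$. Then

$$e^{(2-\theta)y}\Phi_N''(e^y)=\int\zeta(y+s)\,m^{*N}(ds).$$

So the integral in (16) is at most $\|\zeta\|_1\|m^{*N}-m^{*(N+1)}\|_1$. For a law with a density and finite variance, the central limit theorem holds in total variation (Prokhorov, 1952). The last norm therefore tends to zero as $N\to\infty$.

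Divide (15) by $J(\varepsilon)$. Let $\varepsilon\to0$, then $N\to\infty$ in the slow case, and finally $B\to\infty$. ∎

**Lemma 3 (Prices for observations).** *Let $\varepsilon=\varepsilon_n\le1/4$. There are numbers $b_j\ge0$, depending on $\varepsilon$ but not on the policy, with the following property. For any policy that observes $q_s$ streams at step $s$, where $q_s$ may depend on the past,*

$$E^0\big[L_n^p\,e^{-\Gamma_n}\big]\le1,\qquad\Gamma_n=\sum_{s=1}^nq_s\,b_{n-s+1}. \tag{17}$$

*Moreover $b_j\le C^j\varepsilon^2$. The sum $\sum_jb_j$ is at most $E\Phi(\varepsilon Y)+o(J(\varepsilon))$ for slow or critical spread, and is $O(\varepsilon^2)$ for fast spread.*

*Proof.* Let $d_0=0$ and $d_j=ad_{j-1}+e_j$. For $x\ge0$ define

$$V_j(x)=1+p\varepsilon a^j(x-1)+W_j(x)+d_j(x-1)^++\varepsilon^2a^j(1-x)^+ .$$

Then $V_j(1)=1$ and $V_j\ge1-2\varepsilon$. Since $\Phi(z)\le z^2$, we also have $V_0(x)\ge(1+\varepsilon(x-1))^p$.

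For an unobserved stream, $\hat x-1=a(x-1)$ and the definition of $e_j$ give

$$V_{j-1}(\hat x)\le V_j(x).$$

For an observed stream, use (11), $E\Lambda=1$ and $E(\hat x\Lambda-1)^+\le\hat x\le a(x-1)^++1$. These give

$$EV_{j-1}(\hat x\Lambda)\le V_j(x)+g_j+d_{j-1}+\varepsilon^2a^{j-1}\le V_j(x)e^{b_j},$$

where

$$b_j=\frac{g_j+d_{j-1}+\varepsilon^2a^{j-1}}{1-2\varepsilon}.$$

Observations made at the same step are conditionally independent. Hence

$$\exp\Big(-\sum_{i\le s}q_ib_{n-i+1}\Big)\prod_kV_{n-s}(U_{k,s}),\qquad 0\le s\le n,$$

is a $P^0$-supermartingale starting at one. With Theorem 1, this proves (17).

The bounds on $\sum b_j$ follow from (11), Lemma 2 and $\sum d_j=\sum e_j/(1-a)$. Finally, $E(Y_j^2)^2\le C^{j+1}$, so $g_j$ and $W_{j-1}(2)$ are at most $C^j\varepsilon^2$. By (12) with $B=1$, bounds of the same form hold for $e_j$, $d_j$ and $b_j$. ∎

We also need the following standard fact (Lai, 1995; Chan, 2017, Lemma 1). If $E_\infty T\ge\gamma$ and $1\le n<\gamma$, then some $\nu$ satisfies

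$$P^0(\tau\le n)\le n/\gamma. \tag{18}$$

Otherwise each block of $n$ time steps would be survived with conditional probability below $1-n/\gamma$, which forces $E_\infty T<\gamma$.

*Proof of the lower bound.* For slow or critical spread let $n=\lfloor n^*-\eta\rfloor$. Then $qJ(\varepsilon_n)\le(1-3\delta)h$ for some fixed $\delta>0$.

By Lemma 1, $E\Phi(\varepsilon Y)/((p-1)J(\varepsilon))$ has a limit as $\varepsilon\to0$, and this limit tends to one as $p\downarrow1$. In the critical case the limit equals $p$. In the slow case, use that $((1+z)^{p-1}-1)/(p-1)$ decreases to $\log(1+z)$. So for $p$ close enough to one and $K$ large, Lemma 3 gives

$$\log E^0L_n^p\le(p-1)(1-2\delta)h. \tag{19}$$

For fast spread, (19) holds with $\delta=1/4$ when $\eta$ is a large constant.

Choose $\nu$ as in (18). By (A2), $n/\gamma\le e^{-(1-\delta)h}$. Hölder's inequality yields

$$P^1(\tau\le n)\le(E^0L_n^p)^{1/p}P^0(\tau\le n)^{1-1/p}\le e^{-(1-1/p)\delta h}=o(1/\log K).$$

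Thus $D(T)\ge nP^1(\tau>n)=n-o(1)$, and $E^1\varepsilon_\tau\ge(1-o(1))\varepsilon_{n+1}$. This argument is valid for every $q\le K$. ∎

### A.3 Proof for the Upper Bound in Theorem 3

We treat DGSR ($\iota=1$) and the panel algorithm ($\iota=0$) together, with $J=J_\iota$. The recursions are allowed to continue past $T$.

**Lemma 4.** *Fix $\eta>0$, sufficiently large if the spread is fast. There are constants $\varepsilon^\circ,C>0$ such that, for large $K$, every $\nu$, and every $n\ge n^*+\eta$ with $\varepsilon_n\le\varepsilon^\circ$,*

$$P^1(Z_{\nu+n-1}<A)\le \frac{C}{qJ(\varepsilon_n)}. \tag{20}$$

*Also, once all streams are affected, $Z$ exceeds $A$ after a fixed number of further steps with probability at least $1/2$, from any state.*

*Proof.* Let $Y^\circ_n=Y^\iota_n$ be the chain (2) started at the floor just before step 1 and driven by one sensor's observations. The sensor's actual statistic is at least $Y_n^\circ$. Coupling with a stationary chain and using (3) gives

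$$EY_n^\circ\ge\bar y(1-a^n). \tag{21}$$

Steps 1–3 treat slow or critical spread. In them $\varepsilon=\varepsilon_n$ and $f(y)=\log(1+\varepsilon y)$. The symbol $o(\cdot)$ refers to $\varepsilon\to0$ and $KJ(\varepsilon)\to\infty$. The latter holds uniformly in our range, since $KJ(\varepsilon)\ge qJ(\varepsilon)\ge h$.

*Step 1: the likelihood ratio of one sensor.* Condition on the history before $\nu$. For DGSR we have $q(n_K+1)\le K$, so up to step $n_K$ every sensor that moves goes to a stream not observed since the onset. Under either algorithm the sensors' observation sequences are therefore conditionally independent.

Consider a sensor with initial statistic $x$. By Theorem 1, the density $M$ of its first $n$ observations relative to $f_0^{\otimes n}$ is the product of $1+\varepsilon(U_{k,n}-1)$ over the streams it has visited. A stream abandoned at step $s$ has $U_{k,s}\le1$, so its factor lies in $[1-\varepsilon a^{n-s},1]$. Let $U$ be the value of $U_{k,n}$ for the stream held after any move at step $n$. Then

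$$(1-C\varepsilon)(1+\varepsilon U)\le M\le1+\varepsilon U .$$

Both $U$ and $Y^\circ_n$ are at most the floor-one chain started at one. That chain is stochastically smaller than its stationary law, to which Lemma 1 applies. In particular,

$$E[Mf(Y_n^\circ)^2]\le CJ(\varepsilon). \tag{22}$$

For the panel, $U\ge Y_n^\circ$. For DGSR, $U=Y_n^\circ$ once the sensor has moved. Let $\chi(z)=z\log(1+z)$ and

$$\ell(x)=E[\chi(\varepsilon Y_n^\circ);\text{ no move by step }n],$$

with $\ell=0$ for the panel. Using (21), $\varepsilon a^n=1/K$ and $f(\bar y)\le\varepsilon\bar y$, we obtain

$$E[Mf(Y_n^\circ)]-f(\bar y)\ge E\varphi(\varepsilon Y^\circ_n)-\ell(x)-\bar y/K-C\varepsilon^2. \tag{23}$$

The last two terms are $o(J(\varepsilon))$.

*Step 2: forgetting the start.* Let $u=(1+\theta)/2$. By the Cauchy-Schwarz inequality and (4),

$$E(\varepsilon\Pi_n)^u\le\big(E[\varepsilon\Pi_n]\,E(\varepsilon\Pi_n)^\theta\big)^{1/2}=(\varepsilon^\theta/K)^{1/2}=o(J(\varepsilon)). \tag{24}$$

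The function $\varphi$ is convex and satisfies $\varphi(sz)\le s^2\varphi(z)$ for $s\ge1$. Hence, for $0<\delta<1$,

$$\varphi(z+z')\le\varphi(z)/(1-\delta)+\varphi(z')/\delta .$$

By (3), the stationary chain at step $n$ is at most $Y_n^\circ+Y\Pi_n$. Since $\varphi(z)\le Cz^u$, (10) and (24) give

$$E\varphi(\varepsilon Y_n^\circ)\ge(1-o(1))J(\varepsilon).$$

Next, $\ell(x)\le CJ(\varepsilon)$ for every $x$, by Lemma 1. We claim that $\ell(x)=o(J(\varepsilon))$ uniformly for bounded $x$.

Fix $j$. By (3), $Y_n^\circ\le Y_j^\circ\Pi_n/\Pi_j+Y'$, where $Y'$ is the value at step $n$ of the chain restarted at one after step $j$. This variable is independent of the first $j$ observations. Since $\hat y\le y$ for $y\ge1$, no move by step $j$ implies $x\Lambda_1\cdots\Lambda_j>1$. Now $\chi(z+z')\le4\chi(z)+4\chi(z')$ and $\chi(z)\le Cz^u$, so

$$\ell(x)\le C_j\,E(\varepsilon\Pi_n)^u+C\,P(x\Lambda_1\cdots\Lambda_j>1)\,J(\varepsilon).$$

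The claim follows from (24) on letting $j\to\infty$, because $\Lambda_1\cdots\Lambda_j\to0$ almost surely.

*Step 3: the state at the onset.* This step's conditioning argument is needed only for DGSR. Choose $x_\delta$ with $P(Y>x_\delta)\le\delta$. Let $H$ be the event that more than $2\delta q$ sensors have a statistic above $x_\delta$ at time $\nu-1$. Chebyshev's inequality gives $P_\infty(H)\le1/(\delta q)$.

As functions of the sensors' independent likelihood ratios, $H$ is increasing and $\{T\ge\nu\}$ is decreasing. Such events are negatively correlated (Harris, 1960). Thus $P^1(H)\le1/(\delta q)$.

Off $H$, (23) and Step 2 show that the sum over sensors of $f(Y_n^\circ)-f(\bar y)$ has conditional mean at least $(1-C\delta-o(1))qJ(\varepsilon)$. By (22), its variance is at most $CqJ(\varepsilon)$. This sum is a lower bound for $Z_{\nu+n-1}$. Since $n\ge n^*+\eta$, we have $qJ(\varepsilon)\ge(1+c)A$. Take $\delta$ and $\varepsilon^\circ$ small, and Chebyshev's inequality gives (20).

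*Step 4: fast spread and saturation.* Generate the change times by giving each stream an independent coin at each step. A stream is affected from its first success onward. At step $n\le n_K$ the success probability is at least $w=(1-a)\varepsilon_n$.

The likelihood ratio is stochastically larger under $f_1$ than under $f_0$. So the sensors' likelihood ratios can be coupled above an independent array generated from $f_0$ before step $n$, and from $(1-w)f_0+wf_1$ at step $n$. Let $\tilde Y$ be the value at step $n$ of the chain started at $\iota$ and driven by one row of this array.

Now let $f(y)=\log(1+\varepsilon'y)$, with $\varepsilon'\le1$. Then

$$Ef(\tilde Y)=Ef(Y_n^\circ)+wE[(\Lambda_n-1)f(Y_n^\circ)]\ge Ef(Y_n^\circ)+cw\varepsilon'. \tag{25}$$

To see the inequality, condition on $Y^\circ_{n-1}=y$ and subtract $f(\hat y)$ from $f(Y^\circ_n)$. This leaves the expectation unchanged and makes the integrand nonnegative. On $\{\Lambda_n>1\}$, concavity and $\hat y\ge1-a$ give

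$$f(\hat y\Lambda_n)-f(\hat y)\ge\frac{\varepsilon'\hat y}{1+\varepsilon'\hat y}\log\Lambda_n\ge\frac{(1-a)\varepsilon'}2\log\Lambda_n .$$

For fast spread $EY^2<\infty$, so (21) and (25) give

$$Ef(\tilde Y)-f(\bar y)\ge c\varepsilon_n\varepsilon'-C\varepsilon'^2-\varepsilon'\bar ya^n .$$

Here $a^n=1/(K\varepsilon_n)=o(\varepsilon_n)$. Take $\varepsilon'=\varepsilon_{n-j}$ with $j$ a large constant. The mean is then at least $c\varepsilon_n^2$. Since $\Lambda_n\le Y_n^\circ/(1-a)$ and $\log^2(1+z)\le\min(z,z^2)$, we also have $Ef(\tilde Y)^2\le C\varepsilon_n^2$. Chebyshev's inequality gives (20) when $\eta$ is large.

Once all streams are affected, the same coupling applies to any block of $j$ steps with $w=1$, in all three regimes. By (3),

$$Ef(Y^\circ_j)\ge Ef(Y)-\varepsilon'\bar ya^j=\varepsilon'\bar y(1-a^j)-o(\varepsilon').$$

Take $j$ a large constant, and take $\varepsilon'$ a grid value within a factor $e^\lambda$ of a small constant. By (25), the summands $f(\tilde Y)-f(\bar y)$ have mean at least $c$, and their variance is bounded. Since $A=o(q)$, the last assertion follows. ∎

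*Proof of the upper bound.* Let $n_1=\lfloor n^*+\eta\rfloor+1$, and let $n^\circ$ be the last step with $\varepsilon_n\le\varepsilon^\circ$. Then $n_K-n^\circ=O(1)$. Lemma 4 gives

$$E^1(\tau-n^\circ)^+\le CP^1(\tau>n^\circ)\le C/q .$$

For small $\varepsilon^\circ$, both $1/J(\varepsilon_n)$ and $\varepsilon_n/J(\varepsilon_n)$ decrease geometrically on $n\le n^\circ$. Summing (20) therefore gives, uniformly in $\nu$,

$$E^1(\tau-n_1)^+=O(1/h),\qquad E^1(\varepsilon_\tau-\varepsilon_{n_1})^+=O(\varepsilon_{n_1}/h).$$

Together with Theorem 2 and Section A.2, this proves Theorem 3. ∎

### A.4 Proofs for Theorem 4 and Corollary 1

*Proof of Theorem 4.* (a) The upper bound was proved in Section A.3. For a fixed panel, with $\iota=0$, Theorem 1 gives

$$E^0L_n^p=\big(1+E\Phi(\varepsilon_n(Y_n^1-1))\big)^q .$$

The chain is affine in its initial value and $\bar y=1$. By Jensen's inequality, the expectation is at most

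$$E\Phi(\varepsilon_n(Y-1))\le E\Phi(\varepsilon_nY)+\varepsilon_n^2 .$$

This yields (19) with $J_0$ in place of $J_1$, and the rest of the argument is unchanged.

(b) The numerator of (5) equals

$$E(\iota-(\hat Y\Lambda)^\theta)^++a^{-\theta}E[\hat Y^\theta-(aY)^\theta].$$

The second term is nondecreasing in $Y$, so it is at least as large for $\iota=1$ as for $\iota=0$. For $\iota=0$ it is at most $a^{-\theta}\theta(1-a)E\hat Y^{\theta-1}\le2\lambda e^{2\lambda}$, by Jensen's inequality.

The first term vanishes for $\iota=0$. For $\iota=1$ it is at least $\kappa$, because $\hat Y\le Y$ and $Y$ is stochastically smaller than $\sup_{n\ge0}\Lambda_1\cdots\Lambda_n$. Finally $\kappa>0$, since a random walk drifting to $-\infty$ stays negative with positive probability.

(c) Here $E^0L_n^2=\prod_{s\le n}(1+\varepsilon_s^2\operatorname{Var}\Lambda)^q\le e^{Cq\varepsilon_n^2}$. Apply (18) and Hölder's inequality with $p=2$.

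(d) On one panel, run the panel algorithm for each rate in a grid of mesh $K^{-3}$, with $K^4\gamma$ in place of $\gamma$. Stop at the first alarm. The in-control alarm probability per step is at most $1/(2\gamma)$ for large $K$.

At the grid point nearest to $\lambda$, the variables $Y_n^\circ$ with $n\le n_K$ and the values $\varepsilon_j$ used in Section A.3 change by factors $1+O(K^{-3}\log K)$. The lower bounds on $Z$ used there thus change by $o(1)$. For the panel these bounds hold from every initial state. The threshold is $O(h)$, so the delay is at most $n^*+O(1)$. Section A.2 gives the matching lower bound. ∎

*Proof of Corollary 1.* Let the pattern be uniformly random, which is the effect of relabeling. It remains uniform given the history before $\nu$. In $n_K$ steps a scheme visits at most $qn_K$ streams. In order of first visit, their change times are drawn without replacement from an urn with $K$ balls and at most $n_K+1$ colors.

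For $k$ draws from $K$ balls of $d$ colors, sampling with and without replacement differ by at most $2dk/K$ in variation norm (Diaconis and Freedman, 1980, Theorem 4). Rounding $e^{\lambda n}$ changes the law of each draw by $O(n_K/K)$. So the law of the data is within $O(q\log^2K/K)=o(1)$ of its law under (1). The probability bounds in Sections A.2 and A.3 carry over. For the lower bound, some pattern is at least as bad as the average. ∎

### A.5 Proof for Theorem 5

Let $h'=\min(h,\log q)$ and $n'=\lfloor\lambda^{-1}\log(K(h'/q)^{1/\theta})\rfloor$. Note that $h'/\log\log K\to\infty$.

*Lower bound.* Choose $\nu$ by (18) with $n=n'$. Index the sample sizes by step, with $q_s=0$ after the alarm, so that $E^0q_s\le q$. Let $n''=n'-\lfloor\delta\log q\rfloor$. Since $\theta<2$ and $b_j\le C^j\varepsilon^2$, we can fix $\delta>0$ and then $\beta\in(0,1)$ so small that $n''\ge1$ and, for large $K$,

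$$\sum_{j\le\delta\log q}b_j\le q^{-1-\beta}\ \text{ whenever }\varepsilon\le\varepsilon_{n'},\qquad E^0\Gamma_{n''}\le Cq\varepsilon_{n''}^\theta\le q^{-2\beta}. \tag{26}$$

Modify the scheme so that it raises an alarm instead of ever observing more than $q^{1+\beta}$ streams at one step. This can only reduce $\tau$. By Markov's inequality,

$$P^0(\tau\le n')\le n'(\gamma^{-1}+q^{-\beta})\le e^{-\beta h'/2}. \tag{27}$$

We first show that $P^0$ and $P^1$ are within $Cq^{-\beta/2}$ in total variation up to step $n''$. Consider the policy that halts just before the partial sums of $\Gamma_{n''}$ would exceed $q^{-\beta}$. By (17) and Jensen's inequality, its Kullback-Leibler divergence is at most $q^{-\beta}/(p-1)$. Pinsker's inequality gives the claim for the halted policy. By (26), halting has $P^0$-probability at most $q^{-\beta}$, and hence $P^1$-probability at most $Cq^{-\beta/2}$. The claim follows.

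In particular, $P^1(\tau\le n'')=o(1/\log K)$.

Now let $n''<n\le n'$. By (26), the steps after $n''$ contribute at most one to $\Gamma_n$. The earlier steps contribute an amount with $P^0$-mean at most $Ch'e^{-\lambda\theta(n'-n)}$. For any fixed $c>0$, Markov's inequality and the total variation bound give

$$P^1(\Gamma_n>ch'+1)\le Ce^{-\lambda\theta(n'-n)}+Cq^{-\beta/2}.$$

For small $c$, Hölder's inequality with (17) and (27) gives

$$P^1(\tau\le n,\ \Gamma_n\le ch'+1)\le e^{(ch'+1)/p}\,e^{-(1-1/p)\beta h'/2}=o(1/\log K).$$

Hence $\sum_{n\le n'}P^1(\tau\le n)=O(1)$, and $D(T)\ge n'-O(1)$.

*Upper bound.* If $h\le\log q$, use Theorem 3. Otherwise run DGSR with $q-1$ sensors and with $q^3$ in place of $\gamma$, and treat $Z_t\ge A$ only as a warning. At the time after each warning, observe $q^3-q$ additional streams. Raise an alarm if their observations satisfy

$$\sum_k\log\big(1+w(\Lambda_{k,t}-1)\big)\ge\log(2\gamma),\qquad w=(1-a)/q .$$

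DGSR ignores these additional observations, both in its statistics and in its queue.

The in-control alarm probability per step is at most $1/(2\gamma)$, so $E_\infty T\ge\gamma$. Warnings are increasing events in the observed likelihood ratios, and $\{T\ge t\}$ is decreasing. Harris's inequality and Theorem 2 therefore give

$$E_\infty(q_t\mid T\ge t)\le q-1+q^3/(2q^3)\le q .$$

By the same monotonicity, Lemma 4 remains valid for warnings.

When $\varepsilon_n\ge1/q$, the coupling in Step 4 bounds the confirming sum below by its value for independent observations from $(1-w)f_0+wf_1$. Each term then has mean at least $cw^2$, by Pinsker's inequality, and second moment at most $Cw^2$. The sum has mean at least $cq$ and variance $O(q)$. Since $h=o(q)$, a warning goes unconfirmed with probability $O(1/q)$.

The summation at the end of Section A.3 now gives $D(T)\le n'+O(1)$. ∎
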